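# A limit to perfect simulation by sandwiching for point processes observed with noise

Claude

*Autonomous unpublished manuscript*

## Summary

A planar Strauss process with activity $\beta$ and interaction parameter $0<\gamma<1$ is observed in a square window. Its points are retained with probability $p$, displaced by centred isotropic Normal errors of variance $\sigma^2$, and mixed with ghost points of intensity $\alpha$. Lund & Thönnes sample the posterior exactly by sandwiching a birth-and-death process between two patterns, and they accelerate the method by improving the coupling and the bounds. We show how far such improvements can go. For every such prior, if $\alpha$ is small enough and the window is large, then on typical data every sandwich of this process, under any co-adapted coupling, needs a time exponential in the area to coalesce. As $\gamma\to1$ the obstruction begins where

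$$m=2\pi\sigma^2\beta p\,\log(1/\gamma)\,\log(\beta p/\alpha)$$

exceeds one. This constant is best possible. For fixed $m\in(0,1)$ and $\gamma$ near one, the fully optimized sampler of Lund & Thönnes coalesces in logarithmic time on windows with area up to a small power of $\beta p/\alpha$. For $\gamma$ near one and sufficiently small $m\ge0$, it coalesces in quasi-polynomial time on arbitrarily large windows.

*Some key words:* Augmented state space; Coalescence time; Dominated coupling from the past; Lower bound; Noise; Strauss process.

## 1. Introduction

Maps of trees made from aerial photographs contain errors. Some trees are missed, the others are slightly misplaced, and some recorded points are not trees at all. Lund & Rudemo (2000) derived the likelihood for this mechanism. With a repulsive prior it gives a posterior distribution for the true pattern and its matching to the observations.

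Lund & Thönnes (2000; 2004) sample this posterior by dominated coupling from the past (Propp & Wilson, 1996; Kendall & Møller, 2000). They enclose the paths of a birth-and-death process between a minimal and a maximal pattern, where the maximal pattern may assign many points to one observation. They propose two improvements: a sharper bound on the conditional intensity, and a coupling in which all points assigned to the same observation die together. The sampler can still be too slow, and it is natural to ask whether a better coupling or better bounds would help.

Most rigorous work on the speed of dominated coupling from the past gives upper bounds, see Huber (2012). Huber et al. (2010) prove a sufficient condition for efficiency in the hard core model and locate an 'artificial phase transition' by simulation. Moka & Kroese (2020) give elementary lower bounds on the cost. On graphs, Péron & Budzynski (2026) prove fast coalescence of bounding chains for spin glasses and study their failure numerically. Closest in spirit is Ding et al. (2025), who find the threshold for a class of bounding chains for colourings of worst-case graphs. We know of no earlier bound of this kind for the present posterior.

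In this paper the data are drawn from the model itself, and the lower bound covers all co-adapted couplings and all valid rules for updating the two patterns. Write $\kappa=\beta p/\alpha$, and let $A$ be the window. Theorem 1 shows that coalescence takes time at least $\exp(c|A|)$ when $\kappa$ is large, $|A|\ge C\log\kappa$, and $m\exp\{-\beta\pi R^2(1-\gamma)\}$ exceeds one by a fixed margin. Here $R$ is the interaction radius. Thus strong repulsion is not needed for failure. However weak the repulsion, the method breaks down once the data contain few enough ghosts.

Two upper bounds show that, for weak repulsion, the two improvements together reach this limit. Theorem 2 matches the constant on windows with $|A|\le\kappa^c$. Theorem 3 matches it up to a constant factor in $m$ on windows of any size.

We first recall the posterior model (Section 2) and define sandwiches (Section 3). The lower bound is proved in Section 4 and the upper bounds in Section 5. Section 6 discusses their scope.

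## 2. The posterior model

### 2·1 *The observations*

We take $\sigma$ as the unit of length. Let $A$ be a square with $|A|\ge2$, and call two points neighbours if they are less than $R$ apart. The true pattern has density proportional to $\beta^{n(x)}\gamma^{s(x)}$, where $n(x)$ counts points and $s(x)$ counts pairs of neighbours. Each point is retained with probability $p$, displaced according to the standard bivariate Normal density $\varphi$, and discarded if it leaves $A$. Adding a Poisson process of intensity $\alpha$ on $A$ gives the data $Y=\{y_1,\dots,y_n\}$.

Throughout, $\beta,R>0$ and $p\in(0,1]$ are fixed, and

$$\kappa=\beta p/\alpha\ge1,\qquad \ell=\log\kappa,\qquad \varepsilon=\log(1/\gamma),\qquad m=2\pi\beta p\,\varepsilon\ell .$$

The positive constants $c,C$ may change from line to line. They depend only on $\beta,p,R$ and on the numbers $\delta,\gamma_0$ where these appear. Put $\rho=\beta p\exp\{-\beta\pi R^2(1-\gamma)\}$. The following estimate is of the type studied by Stucki & Schuhmacher (2014).

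**Lemma 1.** *The process $Y$ is stochastically dominated by a Poisson process of intensity $\beta p(1+1/\kappa)$. For Borel $B\subseteq A$ and $z\ge0$,*

$$E e^{-zY(B)}\le\exp\Big\{-\rho(1-e^{-z})\int_B\int_A\varphi(y-\xi)\,d\xi\,dy\Big\}.$$

*Proof.* A Strauss process with activity at most $\beta$ is dominated by a Poisson process of intensity $\beta$ (Kendall & Møller, 2000). This gives the first claim.

Put $g(\xi)=p(1-e^{-z})\int_B\varphi(y-\xi)dy$, and let $Z(u)$ be the Strauss partition function with activity $\beta(1-ug)$. Ignoring ghosts bounds the expectation by $Z(1)/Z(0)$. Let $t(x,\xi)$ count the neighbours of $\xi$ in $x$, and let $E_u$ refer to this activity. Then

$$-(\log Z)'(u)=\beta\int_A g(\xi)\,E_u\gamma^{t(x,\xi)}d\xi\ \ge\ \beta e^{-\beta\pi R^2(1-\gamma)}\int_Ag,$$

again by Poisson domination. Integrate over $u\in[0,1]$. □

### 2·2 *The target chain*

The state space $\mathcal X$ consists of finite patterns in $A$ whose points are either unmatched or carry a label $j\in\{1,\dots,n\}$, each label being used at most once. Points die at unit rate. In state $x$, a point with an unused label $j$ is born at $\xi$ at rate

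$$\kappa\,\varphi(y_j-\xi)\,\gamma^{t(x,\xi)}. \tag{1}$$

We write $a_j(x)$ for the integral of (1) over $A$. An unmatched point is born at rate $\beta\omega(\xi)\gamma^{t(x,\xi)}$, where $\omega(\xi)\le1$ is the probability that a true point at $\xi$ is unobserved. This chain is reversible with respect to the posterior distribution (Lund & Thönnes, 2000, §3·3).

## 3. Sandwiches

### 3·1 *The class of algorithms*

For finite marked patterns $L\subseteq U$, where $U$ may repeat labels, put $[L,U]=\{x\in\mathcal X:L\subseteq x\subseteq U\}$. Given the data, a *sandwich* is an adapted process $(L_t,U_t)_{t\ge0}$ that changes only at the times of a non-explosive process of *updates*. An update at time $t$ is a map $F:[L_{t-},U_{t-}]\to\mathcal X$. Updates have a predictable intensity $\nu_t(dF)$, and we require the following.

- (S1) $L_0=\emptyset$, and $U_0$ contains a random state $X_0$, measurable at time zero, with the posterior distribution.
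- (S2) For every $x\in[L_{t-},U_{t-}]$, the jumps $x\to F(x)\ne x$ have the rates of the target chain under $\nu_t$.
- (S3) At each update, $F(x)\in[L_t,U_t]$ for every $x\in[L_{t-},U_{t-}]$.

The coalescence time is $T_C=\inf\{t:L_t=U_t\}$. Applying the updates to $X_0$ gives a stationary target chain $X$ with $L_t\subseteq X_t\subseteq U_t$. We may assume that $L_t=U_t=X_t$ after $T_C$.

Condition (S2) is what we mean by a co-adapted coupling. The coupling may depend on the data and on the whole past, and one update may act in unrelated ways on different states. There is no restriction on the effort spent computing the bounds.

Every version of the algorithm of Lund & Thönnes is a sandwich. The updates are the transitions of the dominating process, $U_0$ is its stationary state, and $X_0$ is the perfect sample determined by its past. By stationarity and funnelling, the time that their algorithm must go back has the law of $T_C$.

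We call a label *settled* if it occurs in $L$, *free* if it does not occur in $U$, and *doubtful* otherwise.

### 3·2 *The optimized sampler*

The *optimized sampler* uses both §6·2 and §6·3 of Lund & Thönnes (2000). Each label has a unit rate Poisson clock, and a ring deletes all points with that label. Unmatched points die independently at unit rate. Points are proposed at the rates $\kappa\varphi(y_j-\xi)$ and $\beta\omega(\xi)$. The pattern $U_0$ is the stationary state of the process that accepts all proposals.

Let $d(\xi)$ count the doubtful labels having a point of $U$ that neighbours $\xi$, together with the unmatched neighbours of $\xi$ in $U\setminus L$. Each proposal carries a uniform mark. It enters $U$ if the mark is at most $\gamma^{t(L,\xi)}$ and its label, if any, is not settled. It also enters $L$ if the mark is at most $\gamma^{t(L,\xi)+d(\xi)}$ and its label, if any, is free. Thus a settled label has the same single point in both patterns. For a proposal that is unmatched or has a free label,

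$$\operatorname{pr}(\text{it does not enter }L\mid\text{it enters }U)=1-\gamma^{d(\xi)}\le\varepsilon d(\xi). \tag{2}$$

A heuristic explains the role of $m$. A doubtful label keeps accepting points into $U$, and these fill a disc of radius about $(2\ell)^{1/2}$. About $2\pi\beta p\ell$ other observations lie in this disc. Each is renewed at unit rate, and by (2) the first label then makes it doubtful with probability about $\varepsilon$. So $m$ acts as the reproduction number of doubt.

## 4. The lower bound

### 4·1 *Cells and blocks*

Fix $\delta>0$ and $\gamma_0\in(0,1)$. Throughout this section $\kappa$ is sufficiently large and

$$\gamma_0\le\gamma<1,\qquad 2\pi\rho\,\varepsilon\ell\ge1+\delta. \tag{3}$$

We use a block construction in the manner of Bramson et al. (1989), followed by a contour argument as in Durrett (1984).

Put $r=(2\ell)^{1/2}$, so that a displacement exceeds $zr$ with probability $\kappa^{-z^2}$. Choose $b\in(0,1/4)$ with $(1-b)(1-2b)^2(1+\delta)>1$, and put $b'=b/\{3\log(1/\gamma_0)\}$.

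Divide the plane into square *cells* of side $\eta r$. Write $q\sim q'$ if the centres of the cells $q,q'$ are at most $(1-2b)r$ apart. Group the cells into $K\times K$ *blocks*. For a block $B$, let $B_1$ and $B_2$ be the concentric squares of $3\times3$ and $5\times5$ blocks. Set

$$N=\lceil(1-b)\rho\eta^2r^2\rceil,\qquad w=(1-b)(1+\delta)\eta^2/\pi .$$

Then $\varepsilon N\ge w$ by (3).

As $\eta\to0$, the number of $q'\sim q$ is asymptotic to $\pi(1-2b)^2/\eta^2$. The largest eigenvalue $\Lambda$ of the matrix of $\sim$ on $B_1$ is at least its average row sum. We can therefore fix $\eta\le b/10$ with $200\beta p\eta^2\le b'$, then $K\ge10/\eta$, and then $\Delta\in(0,1)$, so that $we^{-\Delta}\Lambda>1$.

For vectors $u$ with entries in $[0,1]$, indexed by the cells of $B_1$, define

$$\Psi(u)_q=e^{-\Delta}u_q+(1-e^{-\Delta})\Big\{1-\exp\Big(-we^{-\Delta}\sum_{q'\sim q}u_{q'}\Big)\Big\}.$$

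This map is continuous and increasing. Let $f$ be the positive eigenvector for $\Lambda$ with $\max f=1$. For some $z_0\in(0,1/4]$ we have $\Psi(zf)\ge(1+c)zf$ whenever $0<z\le z_0$. Put $\vartheta=z_0\min f/2$. The iterates of $\Psi$ from $\vartheta1_B$ become positive throughout $B_1$, so all late iterates are at least $z_0f\ge2\vartheta$.

Fix a sufficiently large multiple $T\ge2$ of $\Delta$, with $800\beta pK^2\eta^2e^{-T}\le b'$. By continuity there is $\zeta>0$ such that

$$u^0\ge\vartheta1_B,\quad u^{k+1}\ge\Psi(u^k)-\zeta\ \ (k\ge0)\quad\Longrightarrow\quad u^{T/\Delta-1},\,u^{T/\Delta}\ge\vartheta\ \text{ on }B_1. \tag{4}$$

We write $I_s=[sT,(s+1)T]$.

Call a family of events, indexed by blocks $B$ or by pairs $(B,s)$, *rare* if any $k$ of them occur together with probability at most $\kappa^{-ck}$. We use three reductions repeatedly.

- The indexwise union of boundedly many rare families is rare.
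- We may assume that distinct blocks have disjoint squares $B_2$ and that all $s$ have equal parity, since a fraction $1/50$ of any index set has this property.
- If each event is a union of $O(\ell)$ alternatives, we may fix one alternative for each, since the cost $(C\ell)^k$ is absorbed by reducing $c$.

### 4·2 *The data*

Put $\psi(\xi)=\sum_j\kappa\varphi(y_j-\xi)1\{|y_j-\xi|>2r\}$. Consider the blocks for which $B_2$ lies in $A$ at distance at least $r$ from the boundary. Such a block is *good* if $\int_{B_2}\psi\le1$ and every cell of $B_2$ holds between $N$ and $8\beta p\eta^2\ell$ observations.

**Lemma 2.** *If $|A|\ge C\ell$, then with probability at least $1-\exp(-c|A|^{1/2})$ there is a sequence $B^1,\dots,B^M$ of good blocks with $M\ge c|A|/\ell$, in which consecutive blocks share a side and no block occurs more than five times.*

*Proof.* Violations of either bound on cell counts are rare, by Lemma 1 and the exponential Markov inequality applied to the union of the offending cells.

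For $k$ disjoint squares $B_2$, the integral of $\kappa^3\psi$ over their union equals $\sum_jg(y_j)$ for a function $g$ with $0\le g\le1$ and $\int g\le Ck\ell$. Its exponential moment is at most $e^{Ck\ell}$, so it exceeds $k\kappa^3$ with probability at most $\kappa^{-k}$. Hence bad blocks are rare.

The blocks considered include an $M_0\times M_0$ array with $M_0\ge c|A|^{1/2}/r$. Consider self-avoiding crossings of the array in either direction, allowing diagonal steps. The probability that at least half the blocks of some crossing are bad is at most

$$\sum_{k\ge M_0}2M_0\,16^k\kappa^{-ck/2}\le\exp(-c|A|^{1/2}).$$

Otherwise, planar duality and Menger's theorem give at least $M_0/2$ disjoint crossings in each direction, made of good blocks and without diagonal steps. Their union is connected and has at least $M_0^2/2$ blocks. Walk around a spanning tree of this union. □

We now fix such data, and *select* $N$ labels from each cell that has at least $N$.

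### 4·3 *The stationary path*

Points of $L$ suppress births. We control them through $X$, whose law is the same for every sandwich. For a good block $B$ and $s\ge0$, call $(B,s)$ *calm* if the following hold.

- (a) Throughout $I_s$, the pattern $X$ has at most $C_1\ell$ points within $5r$ of $B_1$.
- (b) Throughout $I_s$, we have $\gamma^{t(X,\xi)}\ge\kappa^{-b}$ for all $\xi$ within $r$ of $B_1$.
- (c) If $s=0$, every selected label of $B_1$ occurs in $X_0$.

Suppose that a state $x$ satisfies the bound in (a), and that $y_j$ is within $4r$ of $B_1$. The average of $t(x,\cdot)$ over the disc of radius $\eta r/2$ about $y_j$ is then bounded. By Jensen's inequality, this disc alone contributes at least $c\ell\kappa^{1-\eta^2/4}$ to $a_j(x)$. Hence

$$a_j(x)\ge\kappa^{1-\eta^2/4},\qquad\int_{|\xi-y_j|>\eta r}\kappa\varphi(y_j-\xi)\,d\xi\le\kappa^{-\eta^2/2}a_j(x). \tag{5}$$

**Lemma 3.** *For a suitable constant $C_1$, failures of calmness are rare.*

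*Proof.* Extend $X$ stationarily to negative times. Call a point *foreign* if it is unmatched or lies more than $2r$ from its observation. The foreign points are contained in a stationary process with birth density $\beta+\psi$ and independent unit exponential lifetimes.

For each chosen pair $(B,s)$, take a region $O_{B,s}\subseteq B_2$ and count the foreign points in it that are alive at some time of $I_{s-1}\cup I_s$. A point with lifetime $z$ is counted at most $3+z/2$ times. The exponential formula for Poisson processes therefore bounds the exponential moment of the total count by

$$\exp\Big\{C\sum_{B,s}\int_{O_{B,s}}(\beta+\psi)\Big\}.$$

It follows that having more than $C\ell$ such points in $B_2$ is rare, for large $C$. So is having more than $b'\ell$ in one of $O(\ell)$ prescribed discs of radius $2R$. We exclude these events, choosing the discs so that each $\xi$ in (b) has at most $b'\ell$ foreign neighbours. All other points within $5r$ of $B_1$ have their observations in $B_2$. Thus (a) holds throughout $I_{s-1}\cup I_s$.

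For (b), fix $\xi$ within $r$ of $B_1$. Its neighbours that lie within $\eta r$ of their own observations come from at most 25 cells, so they number at most $200\beta p\eta^2\ell\le b'\ell$. Its remaining non-foreign neighbours are *stray*, meaning more than $\eta r$ from their observations, and these observations lie within $4r$ of $B_1$.

Construct $X$ with a Poisson death clock for each label. Give each label, in each interval $I_s$, a sequence of independent uniform variables. Its $i$th birth in that interval is stray if the $i$th variable is below the current conditional probability of a stray birth. The number of these births is at most one more than the number of rings.

By (5), one of the labels in question can have a stray point during $I_s$ only in two ways. Either its clock does not ring in $I_{s-1}$, or, in $I_{s-1}$ or $I_s$, one of its first $1+(\text{number of rings})$ variables is below $\kappa^{-\eta^2/2}$. This event has probability at most

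$$e^{-T}+2(1+T)\kappa^{-\eta^2/2}\le2e^{-T}.$$

Such events are independent over labels and over indices $s$ of equal parity. There are at most $200\beta pK^2\eta^2\ell$ labels in $B_2$, so the expected number of these events is at most $b'\ell/2$. By the Chernoff bound, exceeding $b'\ell$ is rare. Otherwise $t(X,\xi)\le3b'\ell$, which gives (b).

For (c), take one selected label from each of $k$ squares $B_1$. Consider the states that satisfy (a) for these squares and omit all $k$ labels. Add a point within $\eta r/2$ of each of the $k$ observations. The added points do not interact with each other. By detailed balance and the argument for (5), this multiplies the posterior mass by at least $\kappa^{k(1-\eta^2/4)}$. The original states therefore have mass at most $\kappa^{-k/2}$. □

### 4·4 *The spread of doubt*

Fix a grid of square *tiles* of diameter $R/2$. A tile *belongs to* a cell $q$ if all its points are within $(1-b)r$ of all points of $q$. A label *covers* a tile $H$ if it is doubtful and has a point of $U$ in $H$. Let $u_q(t)$ be the minimum, over tiles $H$ belonging to $q$, of the fraction of the selected labels of $q$ that cover $H$ at time $t$.

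Divide $I_s$ into steps $[t_0,t_0+\Delta]$. We say that $(B,s)$ *succeeds* if

$$u(t_0+\Delta)\ge\Psi\{u(t_0)\}-\zeta\quad\text{on }B_1$$

in every step and if, when $s=0$, also $u(\Delta)\ge\vartheta$ on $B_1$.

**Lemma 4.** *For good blocks, failures of success are rare, uniformly over all sandwiches.*

*Proof.* Fix a step, a cell $q\subseteq B_1$ and a tile $H$ belonging to $q$, and consider the selected labels of $q$. Write $L,U$ for the patterns just before an update $F$. By (S2), almost every update changes each state by at most one point and creates no point already in $U$.

*Possible transitions.* For each doubtful label $j$, designate predictably one of its points $\xi_j\in U$, in $H$ if possible. Say that $j$ *suffers a loss* if the update removes $\xi_j$ from $U$. Say that a label *moves* if $F(L)$ differs from $L$ by a point with that label.

At each update at most one label moves. At most one suffers a loss, because $L\cup\{\xi_i,\xi_j\}$ lies in $[L,U]$ and cannot lose two points. By (S2), each label suffers losses at rate at most one.

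A doubtful label cannot become settled in one update. Its settled point would lie in $F(L)$ and so be new, and then $L\cup\{\xi_j\}$ would both lose and gain a point. Hence, without a loss, a doubtful label stays doubtful and a covering label keeps covering.

While (a) and (b) hold for $X$, they hold for $L$, and (S2) and (S3) give the following.

1. A settled label moves at rate one and then ceases to be settled. It cannot become free without moving.
2. A doubtful label moves by a birth in $H$ at rate at least $c\kappa^{1-(1-b)^2-b}\ge\lambda^2$, where $\lambda=\kappa^{b/4}$. It then covers $H$.
3. A free label moves at rate $a_j(L)\ge\lambda^2$ and then ceases to be free. It cannot settle without moving.

*Scores.* Suppose also that each free label settles at rate at most $h\,a_j(L)$, where $h\in[0,1]$ is known at time $t_0$. With $\tau=t_0+\Delta-t$, put

$$e_1=e^{-\tau},\qquad e_2=e^{-\lambda\tau},\qquad P(\tau)=\int_0^\tau(he^{-z}+e^{-\lambda z}+1/\lambda)\,dz.$$

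Give each label the score shown in the table. The scores lie in $[0,2]$, and an update cannot raise the score of a label that neither moves nor suffers a loss. Bound each jump by a term for a move plus a term for a loss, charging losses and moves of settled labels as transitions to the free state. Adding the time derivative bounds the drift by the last column minus $P'(\tau)$.

| State | Score | Drift bound plus $P'$ |
|---|---|---|
| Covering | $P$ | $he_1+(1-h)e_2+1/\lambda$ |
| Other doubtful | $P+e_2$ | $(\lambda-\lambda^2)e_2+h(e_1-e_2)+1/\lambda$ |
| Free | $P+he_1+(1-h)e_2+1/\lambda$ | $he_1+(1-h)\lambda e_2-a_j(L)/\lambda$ |
| Settled | $P+e_1$ | $he_1+(1-h)e_2+1/\lambda$ |

All four drifts are nonpositive.

*Concentration.* Take the product of $1+\theta\times\text{score}$ over these labels, in any number $k$ of blocks. Freeze the factors of a block as soon as the rate assumptions fail there. Only one label moves and only one suffers a loss at any update. The relative jump of the product is therefore at most the sum of the separate terms, plus a cross term of at most $4\theta^2$ that occurs only at losses. Hence the product multiplied by $\exp\{-4\theta^2kN(t-t_0)\}$ is a supermartingale.

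Fix $\zeta'>0$ and take $\theta$ small. Use $\theta z-2\theta^2\le\log(1+\theta z)\le\theta z$ for $z\in[0,2]$, and condition successively over different steps. Since $N\ge c\ell$, Markov's inequality gives the following:

$$\text{a rise of }\zeta'N\text{ in the total score over a step, without freezing, is rare.} \tag{6}$$

There are only $O(\ell)$ choices of step, cell and tile for each $(B,s)$. We apply (6) three times, working on the event that $(B,s)$ is calm.

*Persistence within a step.* Use instead the score $1-e_1$ for labels that have covered $H$ since $t_0$ without a loss, and the score 1 for all others. Its drift is again nonpositive, so the proof of (6) applies. Outside rare events, every tile belonging to a cell $q'\subseteq B_1$ is therefore covered throughout the step by at least $\{e^{-\Delta}u_{q'}(t_0)-\zeta'\}N$ selected labels of $q'$.

*Growth over a step.* While these bounds hold, consider a free selected label $j$ of $q$. A tile $H'$ that meets the disc of radius $\eta r$ about $y_j$ belongs to every $q'\sim q$. Add to $L$ one point in $H'$ from each label covering it. The resulting state $x$ lies in $[L,U]$, so $j$ can settle at $\xi\in H'$ only if $F(x)$ has a birth at $\xi$. By (1), (5) and $\varepsilon N\ge w$, we may take

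$$h=\min\Big(1,\ \exp\Big[-w\sum_{q'\sim q}\{e^{-\Delta}u_{q'}(t_0)-\zeta'\}\Big]+\kappa^{-\eta^2/2}\Big).$$

At time $t_0$ the average score is at most

$$h(1-e^{-\Delta})+e^{-\Delta}\{1-u_q(t_0)\}+3/\lambda .$$

At the end of the step it is at least the fraction of labels not covering $H$. For small $\zeta'$, (6) gives $u_q(t_0+\Delta)\ge\Psi\{u(t_0)\}_q-\zeta$ outside rare events.

*The first step.* By (c) and (S1), all selected labels start doubtful. With $h=1$ their initial scores are at most $1-e^{-\Delta}+o(1)$. So (6) gives $u(\Delta)\ge e^{-1}-2\zeta'\ge\vartheta$ outside rare events. Lemma 3 completes the proof. □

### 4·5 *Exponential coalescence time*

**Theorem 1.** *Fix $\delta>0$ and $\gamma_0\in(0,1)$. There are $\kappa_0,c,C>0$ with the following property. Suppose that $\gamma_0\le\gamma<1$, $\kappa\ge\kappa_0$, $|A|\ge C\log\kappa$ and*

$$m\exp\{-\beta\pi R^2(1-\gamma)\}\ge1+\delta .$$

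*Then, with probability at least $1-\exp(-c|A|^{1/2})$, the data are such that every sandwich satisfies*

$$\operatorname{pr}(T_C\le e^{c|A|}\mid Y)\le e^{-c|A|}.$$

*Proof.* Take the blocks of Lemma 2. Call $(i,s)$ *occupied* if $s=0$ or if $u(sT)\ge\vartheta$ on $B^i$. By (4), if $(i,s)$ is occupied and $(B^i,s)$ succeeds, then $(i',s+1)$ is occupied whenever $|i'-i|\le1$. If $T_C\le s_0T$, where $s_0\ge1$, then row $s_0$ is vacant.

Represent the sites by unit squares. Orient each edge between an occupied and a vacant square so that the occupied square is on its right. Interior vertices have equal indegree and outdegree, and the left boundary has net outflow one. So a self-avoiding directed path joins the left and right boundaries. Let it have $k\ge M$ edges, of which $k_1$ point to the right.

The path has at most $2k_1$ horizontal edges, and hence at most $2k_1$ vertical runs. If $k_2$ vertical edges are not at the top of their run, then $k\le4k_1+k_2$. Each of these $k_1+k_2\ge k/4$ edges borders an occupied square with a vacant square directly or diagonally above it. The corresponding pair $(B^i,s)$ has failed.

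The path thus specifies at least $k/16$ such squares, and at least $k/80$ distinct failed pairs. By Lemma 4,

$$\operatorname{pr}(T_C\le s_0T\mid Y)\le s_0\sum_{k\ge M}4^k\kappa^{-ck}\le s_0e^{-c'|A|}$$

for a constant $c'>0$. Take $s_0=\lceil e^{c'|A|/3}\rceil$. □

## 5. The optimized sampler below the threshold

### 5·1 *The sharp constant*

A free label accepts births at a rate of order $\kappa$, but it can become doubtful only once before its clock rings again. We therefore charge for that possibility when the label becomes free. Scores of a similar kind were used for epidemics on evolving networks by Jacob & Mörters (2017).

**Theorem 2.** *Fix $\delta\in(0,1/2)$. If $\kappa$ is sufficiently large and $\delta\le m\le1-\delta$, the optimized sampler satisfies*

$$\operatorname{pr}(T_C>t)\le C|A|\,(e^{-\delta t/4}+\kappa^{-c})\qquad(t\ge0),$$

*where the probability includes the data. In particular, $T_C=O(\log|A|)$ with probability tending to one as $|A|\to\infty$ subject to $|A|\le\kappa^{c/2}$.*

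*Proof.* Here $1/\varepsilon$ is of order $\ell$. Put $r=(2\ell)^{1/2}$, so that $\pi\beta p\varepsilon r^2=m$, and take $\eta>0$ small in terms of $\delta$ and $p$. It suffices to consider $t\le\ell$.

Choose $O(|A|)$ centres such that every point of $A$ is within distance one of a centre. By Lemma 1, except with probability $C|A|\kappa^{-c}$, each centre has at most $(1-\delta/2)/\varepsilon$ observations within $(1+4\eta)r$, and at most $20\eta^2/\varepsilon$ within $3\eta r$. Fix such data; then $n\le C\ell|A|$. Let $\tau$ be the first time that one of the following occurs.

1. A labelled point of $U$ is more than $(1+\eta)r$ from its observation.
2. Some $\xi$ has more than $\ell$ unmatched neighbours in $U$.
3. A free label receives a point more than $\eta r$ from its observation.
4. More than $\eta/\varepsilon$ free labels have observations within $(1+4\eta)r$ of one centre.

Up to time $\ell$, the first event has probability at most $n(1+\ell)\kappa^{-2\eta}$. Poisson bounds on discs of radius $2R$ and unit time intervals give $C\ell|A|/\kappa$ for the second.

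Before $\tau$ we have $t(L,\xi)\le1/\varepsilon+\ell$, and so $\gamma^{t(L,\xi)}\ge c$. A free label thus receives a point at rate at least $c\kappa$, and this point is farther than $\eta r$ with probability at most $C\kappa^{-\eta^2}$. The third event therefore causes stopping with probability at most $Cn\ell\kappa^{-\eta^2}$.

Except with probability $Cn/\kappa+n\ell e^{-c\kappa}$, no label is free initially and none stays free for a time $\eta/4$ before $\tau\wedge\ell$. The fourth event then needs more than $\eta/\varepsilon$ rings, among at most $1/\varepsilon$ clocks, in one of $O(\ell)$ prescribed intervals of length $\eta/2$. For each interval and centre this has probability at most $\kappa^{-c}$. Altogether, $\operatorname{pr}(\tau\le\ell)\le C|A|\kappa^{-c}$.

Call the doubtful labels and the unmatched points of $U\setminus L$ *items*. A label $i$ has base weight 1, and $\mathcal N_i$ consists of the labels observed within $(1+3\eta)r$ of $y_i$. An unmatched point $i$ has base weight $\eta$, and $\mathcal N_i$ consists of the labels observed within $2\eta r$ of it. With $G=1/(1-\eta)$, set

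$$g_i=\text{base weight}+G\varepsilon\,\#\{j\in\mathcal N_i:j\text{ free}\},\qquad V=\sum_ig_i.$$

Before $\tau$, we have $g_i\le G$ for labels and $g_i\le2\eta$ for points.

Suppose that a free label $j$ receives a point $\xi$ before $\tau$, and let $k_j=\#\{i:j\in\mathcal N_i\}$. Then $d(\xi)\le k_j$. By (2), the expected weight of a new item is at most $G\varepsilon k_j$, while the existing weights fall by exactly $G\varepsilon k_j$. These births contribute no positive drift. Births to doubtful labels leave $V$ unchanged.

Each item disappears at rate one, and rings raise $g_i$ at rate at most $G\varepsilon|\mathcal N_i|$. Unmatched items appear at rate at most $\beta\varepsilon\int d(\xi)d\xi$. To this rate each label contributes at most $4/p$, and each point at most $\beta\varepsilon\pi R^2$. The drift attributable to a label is therefore at most

$$-g_i+G(1-\delta/2)+8\eta/p\le-\delta g_i/4,$$

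and that attributable to a point is at most

$$-g_i+20G\eta^2+2\eta\beta\varepsilon\pi R^2\le-g_i/2.$$

Hence $e^{\delta t/4}V_t1\{t<\tau\}$ is a supermartingale. Its initial value, averaged over the data, is at most $C|A|$. Since $V\ge\eta$ whenever $L\ne U$, the result follows. □

### 5·2 *Arbitrarily large windows*

A very large window contains clumps of observations in which doubt reproduces rapidly. Ménard & Singh (2016) met the same difficulty for the contact process and treated it by a multiscale argument. We use a single Lyapunov function, summed over sets of clumps. Its form was suggested by the product weights of the delayed contact process in Bhamidi et al. (2021).

We reset the notation. Put $r^2=c_0/\varepsilon$ for a small constant $c_0$, on which the constants $c,C$ below do not depend. Assume that $m\le m_0$, where $m_0$ is small compared with $c_0$, and that $\varepsilon$ is small. In particular $\kappa\le e^{r^2/4}$ and $r$ is large.

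Index square cells of side $r$ by $\mathbb Z^2$ with the maximum norm, and put

$$J(u,v)=e^{-|u-v|}(1+|u-v|)^{-3}.$$

Then $\sum_uJ(u,v)\le C$ and $\sum_uJ(v,u)J(u,v')\le CJ(v,v')$. Call a labelled point *long* if it is more than $r$ from its observation. A label observed in cell $v$ proposes long points in cell $u$ at rate at most

$$\kappa\exp\{-r^2\max(1,|u-v|-1)^2/2\}\le c_0J(u,v). \tag{7}$$

Let $u_j$ be the cell of $y_j$, and put $n_u=\sum_jJ(u_j,u)$. Lemma 1 and the exponential Markov inequality give an integer $N_0$ of order $r^2$, and a constant $c_1>0$, such that for any $k$ distinct cells

$$\operatorname{pr}(n_u\ge z\text{ for all of them})\le e^{-5c_1zk}\qquad(z\ge N_0). \tag{8}$$

A cell meeting $A$ is *crowded* if $n_u\ge N_0$.

The *items* are now the doubtful labels, located at their observations, and the unmatched or long points of $U\setminus L$. Write $u_i$ for the cell of item $i$. An item created in a crowded cell $u$ is declared *heavy* if that cell currently has fewer than $n_u$ heavy items. All other items are *light*. Initial or simultaneous items are classified one at a time. The number $D_u$ of heavy items in $u$ is thus at most $2n_u$.

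Let $\mathcal N_i$ consist of the labels in uncrowded cells within distance 3 of $u_i$, and define

$$V_v=\sum_{i\text{ light}}\Big\{J(u_i,v)+2\varepsilon\sum_{j\in\mathcal N_i,\ j\text{ free}}J(u_j,v)\Big\}.$$

Since $\varepsilon N_0\le Cc_0$, each summand is at most $2J(u_i,v)$. Let $\mathcal G$ be the generator of the sampler together with this classification. Define $\Gamma_v\ge\mathcal GV_v$ as the drift of $V_v$ when jumps that create a heavy item contribute only their positive parts.

**Lemma 5.** *With $K=C\kappa$ for a sufficiently large constant $C$,*

$$\Gamma_v\le-\tfrac12V_v+K\sum_uJ(v,u)D_u,\qquad\sum_uJ(v,u)V_u\le KV_v .$$

*Heavy items are created in $v$ at rate at most $Kn_v\{V_v+\sum_uJ(v,u)D_u\}$.*

*Proof.* The second inequality follows from the convolution bound for $J$. Put $Z_v=\sum_iJ(u_i,v)$, summed over all items, so that $Z_v\le V_v+\sum_uJ(v,u)D_u$. For $\xi$ in cell $u$, the number $d(\xi)$ is at most the number of items within distance 2 of $u$, and so at most $CZ_u$.

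By (2) and (7), items appear in a crowded cell $u$ at rate at most $C\kappa n_u\min(1,Z_u)$. This proves the last claim. A light item can appear there only if $D_u\ge n_u/2$. Such items therefore contribute at most $C\kappa\sum_uJ(v,u)D_u$ to $\Gamma_v$.

Next suppose that a free label $j$ in an uncrowded cell receives a point that is not long. Let $k_j$ light and $k_j'$ heavy items lie within distance 3 of $u_j$. The expected weight of the new item is at most $2\varepsilon(k_j+k_j')J(u_j,v)$, and the existing weights fall by $2\varepsilon k_jJ(u_j,v)$. Each label has such births at rate at most $\kappa$. Their total contribution is again at most $C\kappa\sum_uJ(v,u)D_u$.

The remaining items created in an uncrowded cell $u$ are of three kinds. Unmatched points appear at rate at most $C\varepsilon r^2Z_u$. Long points of labels that are already doubtful appear at rate at most $c_0Z_u$. Items arising from a long birth to a free label appear at rate at most $C\varepsilon N_0Z_u$. Together these contribute at most $Cc_0\sum_uJ(u,v)Z_u\le Cc_0Z_v$.

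Finally, removals contribute $-V_v$, and rings that free labels contribute at most $Cc_0V_v$. Take $c_0$ small. □

**Theorem 3.** *There are $m_0,\varepsilon_0>0$, depending only on $\beta,p,R$, with the following property. If $\varepsilon\le\varepsilon_0$, $\kappa\ge1$ and $m\le m_0$, then with probability at least $1-C/|A|$ the optimized sampler satisfies*

$$E(T_C\mid Y)\le\exp\{C'(\log|A|)^2\}.$$

*Here $C'$ may depend on all the model parameters, but not on $A$.*

*Proof.* For a nonempty set $S$ of crowded cells, put

$$h_S(u)=\sum_{v\in S}n_vJ(v,u),\qquad\Phi_S=4K\sum_{v\in S}n_vV_v+6K^2\sum_{u\in S}h_S(u)D_u .$$

Use $e^{-z}-1\ge-1$ for jumps that create a heavy item in $S$, and $e^{-z}-1\ge-z$ for all others. Heavy items disappear at unit rate, so Lemma 5 gives

$$e^{\Phi_S}\mathcal Ge^{-\Phi_S}\ge\sum_uh_S(u)\big(V_u-5K^2D_u+6K^2D_u1\{u\in S\}\big).$$

Call $u$ *active* if $V_u<5K^2D_u$. An active cell is crowded and has $D_u\ge1$. We obtain

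$$\mathcal Ge^{-\Phi_S}\ge K^2e^{-\Phi_S}\Big\{\sum_{u\in S\text{ active}}h_S(u)D_u-5\sum_{u\notin S\text{ active}}h_S(u)D_u\Big\}. \tag{9}$$

We now choose weights so that each negative term is cancelled by a positive term for a larger set. Let $\operatorname{len}(S)$ be the length of a minimal spanning tree of $S$, and put

$$Q(S)=\sum_{u,v\in S}n_un_ve^{-|u-v|/2},\qquad W(S)=\exp\{60K^3Q(S)-\tfrac12\operatorname{len}(S)\}.$$

Take an active $u\notin S$, and write $S'=S\cup\{u\}$ and $Q'=Q(S')-Q(S)$. From $V_u\le10K^2n_u$ and $D_v\le2n_v$ we get

$$\Phi_{S'}-\Phi_S\le40K^3n_u^2+12K^2\{n_u^2+2n_uh_S(u)\}\le52K^3Q'.$$

Also $\operatorname{len}(S')\le\operatorname{len}(S)+\operatorname{dist}(u,S)$ and $5h_S(u)\le\exp\{5Q'-\operatorname{dist}(u,S)/2\}$. Since $h_{S'}(u)\ge1$,

$$W(S')e^{-\Phi_{S'}}h_{S'}(u)\ge5W(S)e^{-\Phi_S}h_S(u).$$

Hence, for $\Theta=\sum_SW(S)e^{-\Phi_S}$, all the negative terms in (9) are cancelled. The positive terms of singletons are not used, and each is at least one. So $\mathcal G\Theta$ is at least the number of active cells.

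Put $V=\sum_vV_v$. An inactive cell has $K^2D_u\le V_u/5$, and $\sum_uD_u\le2Kn$. Lemma 5 therefore gives

$$\mathcal GV\le-\tfrac12V+K^2\sum_uD_u\le-\tfrac14V+2K^3n\,1\{\text{some cell is active}\}.$$

If $L\ne U$, then either $V\ge1$ or some cell is active. Thus $V-(2K^3n+1)\Theta$ is bounded below and has drift at most $-1/4$ before coalescence. Dynkin's formula, with localization, gives

$$E(T_C\mid Y)\le C(\kappa n+|A|)+4(2K^3n+1)\sum_SW(S), \tag{10}$$

where the first term accounts for the initial mean of $V$.

It remains to bound the sum. We decompose by levels, as for greedy lattice animals (Cox et al., 1993). For a nonempty sequence $\mathbf s$ of distinct cells meeting $A$, let $k(\mathbf s)$ be its number of terms and $|\mathbf s|$ the sum of its step lengths. Put

$$\Xi=\sum_{z\ge N_0}\ \sum_{\mathbf s:\ n_u\ge z\text{ on }\mathbf s}\exp\{c_1zk(\mathbf s)-e^{-c_1z}|\mathbf s|\},$$

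with $z$ running over integers. By (8), $E\Xi\le|A|\sum_{z\ge N_0}\sum_{k\ge1}(Ce^{-2c_1z})^k\le|A|$. With probability at least $1-C/|A|$, both $\Xi$ and $n$ are therefore at most $|A|^2$.

On this event, sequences of one term show that $\max n_u\le C\log|A|$ over crowded cells. Let $\mathbf s$ be any sequence of distinct crowded cells, of which $k_z$ have $n_u\ge z$. Passing to that subsequence gives $c_1zk_z\le2\log|A|+e^{-c_1z}|\mathbf s|$. Consequently

$$\sum_{u\in\mathbf s}n_u^2\le4N_0\sum_{z\ge N_0}zk_z\le CN_0\{(\log|A|)^2+e^{-c_1N_0}|\mathbf s|\}.$$

Every $S$ can be ordered as a sequence with $|\mathbf s|\le2\operatorname{len}(S)$, and $Q(S)\le C\sum_{u\in S}n_u^2$. For small $m_0$, the quantity $K^3N_0e^{-c_1N_0}$ tends to zero with $\varepsilon$, because $N_0\ge cc_0/\varepsilon$ and $\kappa\le e^{Cm_0/\varepsilon}$. Hence

$$\sum_SW(S)\le e^{C'(\log|A|)^2}\sum_{\mathbf s}e^{-|\mathbf s|/8}\le e^{C'(\log|A|)^2}\,\Xi .$$

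Substitution in (10) completes the proof. □

## 6. Discussion

For a fixed Strauss prior with $0<\gamma<1$, the conditions of Theorem 1 hold for all sufficiently small $\alpha$ and all large windows. For weak repulsion, Theorems 1 and 2 place the change from logarithmic to exponential coalescence, in the original units, at

$$\log\frac{\beta p}{\alpha}=\frac{1+o(1)}{2\pi\sigma^2\beta p\,\log(1/\gamma)}\qquad(\gamma\to1),$$

on windows with $C\log\kappa\le|A|\le\kappa^c$. To first order this threshold does not involve the interaction radius, and no sandwich improves on the optimized sampler.

For fixed parameters and arbitrarily large windows we have located the threshold only up to a constant factor in $\log\kappa$. We have not shown that $m_0$ in Theorem 3 can be taken close to one, or that the bound there can be made polynomial. The hard core and logistic priors are not covered. The results are asymptotic and make no numerical prediction for the forestry data of Lund & Thönnes.

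Finally, Theorem 1 is not a bound on the mixing time of the target chain. Its proof uses the fact that $[L,U]$ contains every admissible combination of doubtful points, including the one with none of them. A faster sampler in this regime must leave the class of Section 3·1, for example by changing the chain or by recording more than a minimal and a maximal pattern.
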